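\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\begin{document}
\title{Elementary Proof of Flocking with Moving Domains for Vehicles with Second Order Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chacon, Chen and Fetecau showed that double integrator vehicles driven by their coverage controller flock with a compact domain moving at constant velocity, when the dynamics is smooth and the control is applied without saturation or safety switching. Their proof combines an energy inequality with LaSalle's invariance principle. We show that the energy inequality and the form of the potential suffice. Velocity alignment follows by comparing the present energy with the energy at the slowest instant of the preceding unit of time. The proof is self-contained, and uses no invariance principle, no version of Barb\u{a}lat's lemma, and no estimate of the accelerations. It also applies to global solutions in the almost-everywhere sense, for which the forces may be discontinuous.
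\end{abstract}

\section{Introduction}

A group of vehicles that monitors a moving region has to stay near the region and match its velocity. These two requirements are known together as flocking. They are commonly met by combining artificial potentials \cite{LeonardFiorelli,Olfati} with alignment forces, which act between vehicles \cite{CuckerSmale} or toward a virtual leader \cite{SuWangLin}. Building on their earlier work \cite{CCF19}, Chacon, Chen and Fetecau \cite{CCF} designed a coverage controller of this type. Their main theorem \cite[Theorem IV.2]{CCF} asserts that, for smooth dynamics and unsaturated control, the vehicles flock with a compact domain that translates at constant velocity.

Results of this kind are usually proved in two stages. First, one shows that the mechanical energy decreases at a rate at least proportional to the squared relative speed. This makes the speed small on average, but does not by itself exclude brief bursts. Second, one excludes the bursts with a general convergence theorem. LaSalle's invariance principle plays this role in \cite{Olfati,CCF19,CCF}. The usual alternative is Barb\u{a}lat's lemma or one of its variants \cite{Tao,FarkasWegner,KarafyllisChaillet}; see \cite{AhnShim} for a recent application to flocking.

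In this paper we replace the second stage by one more use of the energy. Late in the motion, the group travels only a short distance relative to the domain during a unit of time. This has two consequences: i) the group is slow at some instant of that interval, and ii) its potential energy hardly changes on the interval. Since the total energy cannot increase, the group is still slow at the end of the interval. The equation of motion is thus used only once, to differentiate the energy.

The energy, its dissipation and the confinement argument come from \cite{CCF}, which follows \cite{LeonardFiorelli,Olfati}; we derive them again for completeness. Our contribution is the proof of velocity alignment. We have not found it in the flocking literature, but its ingredients have precedents. Farkas and Wegner \cite{FarkasWegner} prove Barb\u{a}lat's lemma by averaging over time windows. Karafyllis and Chaillet \cite{KarafyllisChaillet} observe that one-sided control of the increments is enough in that lemma. Using a monotone energy to pass from averages over unit time intervals to limits in time is familiar from the theory of compressible viscous flow; see, e.g., \cite{FeireislPetzeltova}.

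Section \ref{sect:background} recalls, for comparison only, what the standard arguments require. Section \ref{sect:moving} contains the model and the whole proof. Section \ref{sect:nonsmooth} is a supplement that removes the smoothness assumption. We close with a summary and some open directions.

\section{Background: Convergence Criteria}
\label{sect:background}

LaSalle's principle \cite[Theorem 4.4]{Khalil} concerns a locally Lipschitz autonomous system and a $C^1$ function $\Phi$ with $\dot\Phi\le0$ on a compact, positively invariant set. It states that solutions in this set approach the largest invariant subset of $\{\dot\Phi=0\}$. Its proof rests on the invariance of limit sets, and hence on the continuous dependence of solutions on initial data.

Barb\u{a}lat's lemma, in the form given in \cite{Tao}, states that $w(t)\to0$ if $w\in L^2(0,\infty)$ and $\dot w\in L^\infty(0,\infty)$. To apply it here, one bounds the velocities and then each of the four forces in the controller. The one-sided version \cite[Lemma 3]{KarafyllisChaillet} allows the two dissipative forces to be dropped. One must still control the growth of the speed over short times, and then invoke the lemma.

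The proof below needs neither these theorems nor the verification of their hypotheses. In their place it uses the Cauchy--Schwarz inequality and the uniform continuity of a continuous function on a closed ball.

\section{Flocking with a Moving Domain}
\label{sect:moving}

\subsection{Problem formulation}

Let $\Omega\subset\mathbb{R}^2$ be non-empty and compact, and let $v_d\in\mathbb{R}^2$ be constant. At time $t$ the target is $\Omega_t=\Omega+tv_d$, and it carries a marker point $p_d(t)=p_d(0)+tv_d$. The positions and velocities of the $N$ vehicles satisfy
\begin{equation}
\label{eq:dynamics}
\dot p_i=v_i,\qquad \dot v_i=u_i,\qquad i=1,\dots,N,\quad t\ge0.
\end{equation}
All norms are Euclidean, and $r_+=\max\{r,0\}$.

\begin{defn}[Flocking \cite{CCF}]
\label{defn:flocking}
The vehicles flock with $\Omega_t$ if they exhibit
\begin{enumerate}
\item cohesion: $\sup_{t\ge0}\sum_i\|p_i(t)-p_d(t)\|^2<\infty$;
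\item alignment: $\lim_{t\to\infty}\sum_i\|v_i(t)-v_d\|^2=0$.
\end{enumerate}
\end{defn}

We work in the frame of the domain, with
\[
x_i=p_i-tv_d,\qquad x=(x_1,\dots,x_N)\in\mathbb{R}^{2N}.
\]
Flocking then means that $x$ is bounded and $\dot x\to0$.

\subsection{Controller and potentials}
\label{subsect:controller}

Let $b$ be the signed distance to $\partial\Omega$, negative inside $\Omega$ and positive outside. It is $1$-Lipschitz, and $b(y)\to\infty$ as $\|y\|\to\infty$. Write $x_{ij}=x_i-x_j$, let $q_i$ be a point of $\partial\Omega$ nearest to $x_i$, and set
\begin{equation}
\label{eq:directions}
e_{ij}=\frac{x_{ij}}{\|x_{ij}\|},\qquad n_i=\frac{x_i-q_i}{b(x_i)}.
\end{equation}
For $x_i\in\partial\Omega$, the second quotient is read as the outer normal $\nabla b(x_i)$. In these variables the controller of \cite[Eq.~(17)]{CCF} is
\begin{equation}
\label{eq:control}
\begin{aligned}
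u_i={}&-\sum_{j\ne i}f_I(\|x_{ij}\|)\,e_{ij}-f_h(b(x_i))\,n_i\\
&-\sum_{j\ne i}f_{al}(\|x_{ij}\|)\,\dot x_{ij}-a_v\dot x_i,
\end{aligned}
\end{equation}
where
\[
f_I(r)=-a_I(r_d-r)_+,\qquad f_h(r)=a_h\left(r+\tfrac{r_d}{2}\right)_+,
\]
and $a_I,a_h,a_v,r_d$ are positive constants. The communication function $f_{al}:[0,\infty)\to[0,\infty)$ is arbitrary; the choice in \cite{CCF} is $C_{al}e^{-r/l_{al}}$.

The associated potentials are
\[
V_I(y)=\tfrac{a_I}{2}(r_d-\|y\|)_+^2,\qquad
V_h(y)=\tfrac{a_h}{2}\left(b(y)+\tfrac{r_d}{2}\right)_+^2,
\]
and the potential energy is the continuous, non-negative function
\[
U(x)=\sum_{i<j}V_I(x_{ij})+\sum_iV_h(x_i).
\]

The theorem in \cite{CCF} assumes \emph{smooth dynamics}. We use only the part of this assumption that already enters the energy computation there: $x$ is $C^2$ on $[0,\infty)$, and $V_I$ and $V_h$ are differentiable at the points $x_{ij}(t)$ and $x_i(t)$, respectively.

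Under this assumption the first line of \eqref{eq:control} equals $-\nabla_iU(x)$. For $V_I$ this is direct differentiation. Where $V_h$ takes its minimum value $0$, both $\nabla V_h$ and $f_h(b)$ vanish. Elsewhere $b=\sqrt{2V_h/a_h}-r_d/2$ is differentiable and $\nabla V_h=f_h(b)\nabla b$, so we need only the standard identity $\nabla b(x_i)=n_i$. On $\partial\Omega$ this is the definition of $n_i$. Off $\partial\Omega$ it holds because
\begin{equation}
\label{eq:touch}
\|y-q_i\|^2-b(y)^2\ge0,\quad\text{with equality at }y=x_i,
\end{equation}
so that the gradient of the left-hand side vanishes at $x_i$.

\subsection{Asymptotic behaviour}
\label{subsect:asymptotic}

Define the energy
\[
\Phi(t)=\tfrac12\|\dot x(t)\|^2+U(x(t)).
\]
Since $\ddot x_i=u_i$, we have $\dot\Phi=\sum_i\dot x_i\cdot(u_i+\nabla_iU)$. Substituting \eqref{eq:control} and pairing the terms $(i,j)$ and $(j,i)$ gives
\begin{equation}
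\label{eq:energy}
\dot\Phi=-\sum_{i<j}f_{al}(\|x_{ij}\|)\|\dot x_{ij}\|^2-a_v\|\dot x\|^2\le-a_v\|\dot x\|^2.
\end{equation}

\begin{thm}[Chacon, Chen and Fetecau]
\label{thm:flocking}
Let the compact domain $\Omega_t$ move with constant velocity $v_d$, and let $N$ vehicles follow \eqref{eq:dynamics} and \eqref{eq:control} with smooth dynamics. Then the vehicles flock with $\Omega_t$.
\end{thm}

\begin{proof}
By \eqref{eq:energy}, the non-negative function $\Phi$ is non-increasing, so it has a finite limit. Also $V_h(x_i(t))\le\Phi(0)$ for all $i$ and $t$. As $V_h(y)\to\infty$ when $\|y\|\to\infty$, the trajectory $x$ stays in a closed ball $B$. This is cohesion.

For $t\ge1$, let $\ell(t)=\int_{t-1}^t\|\dot x\|\,d\tau$ be the distance travelled in the last unit of time. By Cauchy--Schwarz and \eqref{eq:energy},
\begin{equation}
\label{eq:length}
\ell(t)^2\le\int_{t-1}^t\|\dot x\|^2\,d\tau\le\frac{\Phi(t-1)-\Phi(t)}{a_v}\longrightarrow0.
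\end{equation}
Let $s\in[t-1,t]$ be an instant at which $\|\dot x\|$ is smallest. Then $\|\dot x(s)\|\le\ell(t)$ and $\|x(s)-x(t)\|\le\ell(t)$. Hence $\Phi(t)\le\Phi(s)$ gives
\begin{equation}
\label{eq:compare}
\tfrac12\|\dot x(t)\|^2\le\tfrac12\ell(t)^2+U(x(s))-U(x(t)).
\end{equation}
The right-hand side tends to $0$ as $t\to\infty$, because $U$ is uniformly continuous on $B$. This is alignment.
\end{proof}

The rest of the paper records by-products of this proof.

\begin{rmk}[Explicit estimate]
\label{rmk:explicit}
Write $U=\frac12\|g\|^2$, where $g$ has the components $\sqrt{a_I}\,(r_d-\|x_{ij}\|)_+$, $i<j$, and $\sqrt{a_h}\,(b(x_i)+r_d/2)_+$. Since $\sum_{i<j}\|z_i-z_j\|^2\le N\|z\|^2$ for $z\in\mathbb{R}^{2N}$, the map $g$ is $\sqrt\kappa$-Lipschitz, with $\kappa=Na_I+a_h$. Along the trajectory $\|g\|\le\sqrt{2\Phi(0)}$, so
\[
U(x(s))-U(x(t))\le\sqrt{2\kappa\Phi(0)}\,\ell(t).
\]
With $\delta(t)=(\Phi(t-1)-\Phi(t))/a_v$, inequalities \eqref{eq:length} and \eqref{eq:compare} yield
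\begin{equation}
\label{eq:explicit}
\sum_i\|v_i(t)-v_d\|^2\le\delta(t)+\sqrt{8\kappa\,\Phi(0)\,\delta(t)}
\end{equation}
for $t\ge1$. This bounds the velocity error by the recent loss of energy. It does not provide a decay rate in $t$.
\end{rmk}

\begin{rmk}[Limit configurations]
LaSalle's principle also identifies the limit configurations as equilibria \cite[Remark IV.3]{CCF}. This is not part of the theorem, but it can be recovered directly. Suppose that $f_{al}$ is bounded, that $x(t_k)\to x^*$ with $t_k\to\infty$, and that $U$ is $C^1$ near $x^*$. By \eqref{eq:length}, $x\to x^*$ uniformly on $[t_k-1,t_k]$. Integrating $\ddot x_i=u_i$ over this interval and using $\dot x\to0$ gives $\nabla U(x^*)=0$.
\end{rmk}

\section{Flocking with Non-smooth Dynamics}
\label{sect:nonsmooth}

\subsection{Problem formulation}

The force \eqref{eq:control} can jump where the nearest boundary point is not unique, as happens near the corners of a polygon. It is undefined where two positions coincide. Discontinuous forces are usually treated with an invariance principle for differential inclusions \cite{ShevitzPaden}. Here we only have to check that \eqref{eq:energy} still holds.

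We complete \eqref{eq:directions} as follows. If $x_i=x_j$, set $e_{ij}=0$. If $x_i\notin\partial\Omega$, allow any nearest point $q_i$, with a choice that may vary in time. If $x_i\in\partial\Omega$, set $n_i=\nabla b(x_i)$ when this gradient exists, and $n_i=0$ otherwise.

\begin{defn}[Global solution]
\label{defn:solution}
A global solution consists of locally absolutely continuous functions $p_i,v_i$ on $[0,\infty)$ that satisfy \eqref{eq:dynamics} and \eqref{eq:control}, with these conventions, for almost every $t$.
\end{defn}

We make no claim about the existence or uniqueness of such solutions for given initial data.

\subsection{Asymptotic behaviour}

\begin{prop}
\label{prop:nonsmooth}
For any non-empty compact $\Omega$ and any constant $v_d$, every global solution flocks with $\Omega_t$ and satisfies \eqref{eq:explicit}.
\end{prop}

\begin{proof}
The curve $x$ is $C^1$, so $\rho_{ij}=\|x_{ij}\|$, $\beta_i=b(x_i)$ and $|\beta_i|$ are locally Lipschitz in time, and $\Phi$ is locally absolutely continuous. For almost every $t>0$, these functions and $\dot x$ are differentiable and the equations of motion hold. We claim that, at such a time,
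\begin{equation}
\label{eq:chain}
\dot\rho_{ij}=e_{ij}\cdot\dot x_{ij},\qquad \dot\beta_i=n_i\cdot\dot x_i.
\end{equation}

If $\rho_{ij}(t)>0$, the first identity is the chain rule. Otherwise $\rho_{ij}$ has a minimum at $t$, and both sides vanish.

If $\beta_i(t)\ne0$, fix the point $q_i$ chosen at time $t$. By \eqref{eq:touch}, the function $\tau\mapsto\|x_i(\tau)-q_i\|^2-\beta_i(\tau)^2$ has a minimum at $t$, and differentiating it gives the second identity. If $\beta_i(t)=0$ and $\nabla b(x_i(t))$ exists, the chain rule applies. In the remaining case $n_i=0$ and $|\beta_i|$ has a minimum at $t$. Its derivative there is zero, so $\beta_i(\tau)=o(|\tau-t|)$ and $\dot\beta_i(t)=0$.

From \eqref{eq:chain} and $e_{ji}=-e_{ij}$ we obtain
\[
\frac{d}{dt}U(x)=\sum_i\dot x_i\cdot\Bigl(\sum_{j\ne i}f_I(\rho_{ij})e_{ij}+f_h(\beta_i)n_i\Bigr).
\]
Thus \eqref{eq:energy} holds almost everywhere, and hence in integrated form. The proof of Theorem \ref{thm:flocking} and Remark \ref{rmk:explicit} now apply unchanged.
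\end{proof}

\section{Conclusion}

\subsection{Summary of results}

We proved the flocking theorem of \cite{CCF}, for a domain with constant velocity and the unsaturated controller \eqref{eq:control}, by elementary calculus. Once the energy has been differentiated, alignment follows from the two inequalities \eqref{eq:length} and \eqref{eq:compare}. Since the forces do not appear in them, the same argument covers non-smooth global solutions.

\subsection{Future work}

Like the original theorem, our results do not cover thresholded inputs, switching to a collision avoidance controller, or accelerating domains. In each of these cases the energy may increase, and a substitute for \eqref{eq:energy} would be needed.

\end{document}
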